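# Limits of Add-One-In Conformal Prediction under Location and Location-Scale Working Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The conformal prediction region with the smallest expected length under a Bayesian working model ranks observations by their leave-one-out predictive densities. A cheaper method, called add-one-in or conformal Bayes, ranks them by a single in-sample predictive density. Bersson and Hoff showed that the two methods agree under a conjugate normal model, and used this to compute an exact prediction interval for small areas. We determine how far the agreement extends. For location models with a positive, continuous, strictly unimodal error density and a nondegenerate prior, the add-one-in region is optimal at all levels and all large sample sizes if and only if the errors follow a normal or hyperbola distribution and the prior is conjugate. The second case yields a new optimal interval in closed form. With an unknown scale, and under regularity conditions, only normal errors with a conjugate prior on the mean remain. For normal errors with known variance, optimality at one level and one sample size $n\ge2$ already forces a nondegenerate prior to be normal. Finally, we construct conjugate models, arbitrarily close to the normal model in total variation, under which the add-one-in region has infinite length for every sample, while the optimal region is an interval of finite expected length.

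*Keywords:* Characterization; Conformal Bayes; Conjugate prior; Exchangeability; Prediction region; Small area.

## 1 Introduction

Prediction in a small area often relies on indirect information, which enters through a Bayesian working model. Conformal prediction (Vovk et al., 2005) allows such a model to be used without putting area-level coverage at risk. Each element of the sample, augmented by a candidate prediction, is scored by a posterior predictive density. The candidate is kept unless its score is among the lowest.

There are two ways to compute the scores. The *leave-one-out* method scores each element under the posterior given the other elements. Hoff (2023) showed that this "frequentist and Bayes" (FAB) choice minimizes expected length under the working model. The *add-one-in* method scores all elements under the posterior given the whole augmented sample (Wasserman, 2011; Fong and Holmes, 2021; Bhagwat et al., 2025). It needs one posterior per candidate instead of $n+1$. Bersson and Hoff (2022, Theorem 1) proved that the two methods give the same region under the normal model with a normal-inverse-gamma prior. From this they derived a closed-form optimal interval, and they suggested using their framework for other working models.

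A small example shows that the equivalence can fail badly. Suppose we predict the logarithm of an exponential lifetime whose rate has a standard exponential prior, having observed lifetimes $0.1$, $1$ and $2$. The 75% leave-one-out region corresponds to lifetimes between $0.1$ and about $8.4$. The 75% add-one-in region includes every lifetime above $0.1$. The scores for this example are given in the proof of Theorem 5.

The equivalence results we know of treat one model at a time. Shafer and Vovk (2008) note the analogous identity for the distance to the average. Deliu and Liseo (2025) ask whether the leave-one-out density can be replaced by the in-sample one, and add an equivalence result for a binomial model. Watson et al. (2026) give the known-variance version of the normal result. In the other direction, add-one-in scores are known to degenerate for interpolating methods such as noiseless Gaussian processes (see Deliu and Liseo, 2025, Section 3.1.2). We have not found an earlier converse to the theorem of Bersson and Hoff.

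In this article we prove such converses. Among location models with a positive, continuous, strictly unimodal error density and a nondegenerate prior, exactly one non-normal family makes the add-one-in region optimal at all levels and all large sample sizes. No symmetry or differentiability is assumed, and the prior need not have a density. Among regular location-scale models, the model of Bersson and Hoff is the only one with this property, apart from the choice of prior for the scale. The proofs rest on repeatedly appending two competing values to the sample, which turns agreement of two rankings into infinitely many moment identities. We also show that an arbitrarily small amount of skewness can make the add-one-in region infinitely long.

The exceptional error law is the hyperbola distribution (Barndorff-Nielsen, 1978). Like the normal, it has symmetric posteriors under conjugate priors, a property studied by Rukhin (1978). Our positive result uses that classical symmetry. The main work is to show that optimality of a prediction region forces it.

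Section 2 gives the new interval and the two characterizations. Section 3 treats fixed sample sizes and contains the example of infinite length. Section 4 applies the results to a small area model, and Section 5 is a discussion. The proofs are in the appendices.

## 2 Optimality of Add-One-In Conformal Prediction

### 2.1 Review of the Two Conformity Measures

Under a working model, $Y_1,Y_2,\ldots$ are independent with Lebesgue density $f_\vartheta$ given $\vartheta$, and $\vartheta\sim\Pi$. For a finite list $w$ of real numbers, write
$$
L_w(\vartheta)=\prod_i f_\vartheta(w_i),\qquad p(w)=\int L_w\,d\Pi .
$$
In every model below, $p$ is finite, positive and continuous on lists of each length.

Let $z=(y_1,\ldots,y_n,y_{n+1})$ consist of a sample $\mathbf y$ and a candidate, and let $z_{-i}$ omit the $i$th entry. The leave-one-out and add-one-in scores are
$$
c_i=p(z_i\mid z_{-i})=\frac{p(z)}{p(z_{-i})},\qquad d_i=p(z_i\mid z)=\frac{p(z,z_i)}{p(z)} .
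$$
A *level* is specified by $k\in\{1,\ldots,n\}$. The leave-one-out region is
$$
A^{loo}(\mathbf y)=\big\{y_{n+1}:\#\{i:c_i\le c_{n+1}\}>k\big\},
$$
and $A^{aoi}$ is defined in the same way from the $d_i$. Both regions are *valid*: they cover $Y_{n+1}$ with probability at least $1-k/(n+1)$ under every exchangeable distribution.

We recall why the first region is optimal (Hoff, 2023; see also Tibshirani et al., 2026). For any valid region $A$, let $a_i(z)$ be the fraction of the orderings of $z$ ending in $z_i$ for which $A$ covers the last entry. Validity under a random permutation of $z$ gives $\sum_i a_i(z)\ge n+1-k$. Symmetrizing the expected length under the working model gives
$$
R(A)=\int |A(\mathbf y)|\,p(\mathbf y)\,d\mathbf y=\frac1{n+1}\int\sum_i a_i(z)\,p(z_{-i})\,dz . \tag{1}
$$
The integrand is at least the sum of the $n+1-k$ smallest values of $p(z_{-i})$.

**Definition 1 (optimal region).** A valid region is *optimal* if the integrand in (1) attains this lower bound for almost every $z$.

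When the integral of the lower bound is finite, this is the same as minimizing $R(A)$. The region $A^{loo}$ is optimal whenever its scores are almost everywhere distinct. In general, a conformal region is optimal if and only if, for almost every $z$, it rejects exactly $k$ entries and none of them has a larger $c_i$ than an accepted entry.

We study two properties of a working model:

- **(E)** For all sufficiently large $n$, $A^{aoi}=A^{loo}$ at every level and for every sample.
- **(O)** For all sufficiently large $n$, $A^{aoi}$ is optimal at every level.

### 2.2 Optimal Intervals via a Hyperbola Working Model

For $\beta>0$ let
$$
\rho_\beta(u)=\frac{\cosh(\beta u)-1}{\beta^2},\qquad \psi_\beta(u)=\rho_\beta'(u)=\frac{\sinh(\beta u)}{\beta},
$$
and let $\rho_0(u)=u^2/2$ and $\psi_0(u)=u$. For $\beta\ge0$, $\mu\in\mathbb R$ and $\tau>0$, consider the model
$$
f_{\theta,\sigma}(y)\propto\exp\{-\rho_\beta(y-\theta)/\sigma^2\},\qquad
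\pi(\theta\mid\sigma)\propto\exp\{-\rho_\beta(\theta-\mu)/(\tau^2\sigma^2)\}. \tag{2}
$$
Here $\sigma$ is either fixed or has a prior under which $1/\sigma$ has all moments. The model of Bersson and Hoff has $\beta=0$. For $\beta>0$ the errors have a hyperbola distribution, and $\sigma$ is a dispersion parameter but not a scale parameter.

Let $\tilde\theta(w)$ be the root of the strictly decreasing function
$$
\Psi_w(m)=\psi_\beta(\mu-m)/\tau^2+\sum_i\psi_\beta(w_i-m).
$$
For $\beta=0$ this is the usual shrinkage estimate, and for $\beta>0$,
$$
\tilde\theta(w)=\frac1{2\beta}\log\frac{e^{\beta\mu}/\tau^2+\sum_i e^{\beta w_i}}{e^{-\beta\mu}/\tau^2+\sum_i e^{-\beta w_i}} .
$$
Both theorems of Bersson and Hoff extend to this model.

**Theorem 1.** *Under Model (2), for every $n\ge1$ and every level $k$, the regions $A^{aoi}$ and $A^{loo}$ are optimal, and*
$$
A^{aoi}(\mathbf y)=A^{loo}(\mathbf y)=[v_{(k)},v_{(2n-k+1)}],
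$$
*where $v_{(1)}\le\cdots\le v_{(2n)}$ are the ordered values of $y_i$ and $2\tilde\theta(\mathbf y_{-i})-y_i$, $i=1,\ldots,n$. The interval contains $\tilde\theta(\mathbf y)$, the center of symmetry of the posterior distribution of $\theta$.*

The interval does not depend on $\sigma$ or its prior. Since $\tilde\theta(w)$ tends to the midrange of $(\mu,w)$ as $\beta\to\infty$, the family runs from mean-based to midrange-based intervals.

### 2.3 Characterization of Location Working Models

Fix two values $x<y$ and put
$$
D(\vartheta)=f_\vartheta(y)-f_\vartheta(x),\qquad H(\vartheta)=f_\vartheta(x)f_\vartheta(y),\qquad
F_t(w)=\int D\,H^tL_w\,d\Pi
$$
for $t=0,1,\ldots$. In the augmented sample $(w,x,y)$, the leave-one-out score of $y$ minus that of $x$ has the sign of $F_0(w)$. The corresponding add-one-in difference has the sign of $F_1(w)$. Moreover,
$$
F_{t+1}(w)=F_t(w,x,y). \tag{3}
$$
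Thus an add-one-in comparison is a leave-one-out comparison in a larger sample, and agreement between the two can be iterated.

**Definition 2 (stable model).** A working model is *stable* if there is an $r_0\ge2$ such that, for all $x<y$ and all lists $w$ of length at least $r_0$, the sequence $F_0(w),F_1(w),\ldots$ does not contain both a positive and a negative term. Lists of length at least $r_0$ are called *long*. A long list is *balanced* for $(x,y)$ if $F_t(w)=0$ for every $t$.

**Lemma 1.** *Each of (E) and (O) implies stability.*

**Lemma 2.** *In a stable model, every continuous path of long lists along which $F_0$ takes both signs contains a balanced list. If $H$ is bounded and $w$ is balanced, then $\int\varphi(H)\,D\,L_w\,d\Pi=0$ for every bounded Borel function $\varphi$.*

In a location model, these identities determine the form of both the error density and the prior.

**Theorem 2.** *Let $f_\theta(y)=f(y-\theta)$, where $f$ is a positive continuous density, strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Let $\Pi$ be any probability measure on $\mathbb R$ other than a point mass. Then (E), (O) and stability are equivalent. They hold if and only if the working model is Model (2) for some $\beta\ge0$, $\mu\in\mathbb R$, $\tau>0$ and fixed $\sigma>0$.*

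For example, with logistic, Laplace, Student or Gumbel errors, no nondegenerate prior gives (O). For each such prior, the add-one-in region is suboptimal at some level for infinitely many $n$.

### 2.4 Working Models with Unknown Scale

Now let $\vartheta=(\theta,\sigma)$ and $f_\vartheta(y)=\sigma^{-1}f((y-\theta)/\sigma)$. Call a maximum *well separated* if the supremum outside each neighborhood of the maximizer is strictly smaller. We use three regularity conditions.

1. The density $f$ is as in Theorem 2, is twice continuously differentiable, and has $f''(0)<0$.
2. The function $(b-a)^2f(a)f(b)$ on $\{a<b\}$ has a well-separated maximum with nonsingular Hessian.
3. The prior has a positive continuous density on $\mathbb R\times(0,\infty)$, and $1/\sigma$ has all moments.

Condition 2 says that two distinct observations have a regular maximum likelihood estimate. It holds by concavity if $(\log f)''<0$ everywhere. It also holds for Student errors with $d>1$ degrees of freedom. In that case, setting $a=\sqrt d\tan A$ and $b=\sqrt d\tan B$ turns the logarithm of the function into
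$$
2\log\sin(B-A)+(d-1)\log(\cos A\cos B)+\text{constant},
$$
which has negative definite Hessian and tends to $-\infty$ at the boundary.

**Theorem 3.** *Under Conditions 1–3, (E), (O) and stability are equivalent. They hold if and only if $f$ is normal and $\theta\mid\sigma\sim N(\mu,\tau^2\sigma^2)$ for some $\mu\in\mathbb R$ and $\tau>0$.*

Within this class, the only assumption of Bersson and Hoff that can be relaxed is the inverse-gamma prior on $\sigma^2$. By Theorem 1, relaxing it leaves their interval unchanged.

## 3 Fixed Sample Sizes

### 3.1 Normal Errors with an Arbitrary Prior

Heavy-tailed priors have been proposed to protect conformal intervals against inaccurate indirect information (Ashouritaklimi et al., 2026). With normal errors of known variance, any such prior makes the add-one-in region suboptimal at every level and every $n\ge2$.

**Theorem 4.** *Let $f_\theta$ be the $N(\theta,\sigma^2)$ density with $\sigma$ known, and let $\Pi$ be any probability measure other than a point mass. If $A^{aoi}$ is optimal for one $n\ge2$ and one level $k$, then $\Pi$ is normal.*

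The restriction $n\ge2$ is needed. For $n=1$ and any symmetric, strictly unimodal prior density, reflection about $(x+y)/2$ shows that both scores prefer the value nearer to the prior center.

### 3.2 A Log-Gamma Example

The preceding theorems do not measure the loss. The next one shows that it can be infinite arbitrarily near the normal model. For $\varepsilon\in(0,1]$ and fixed $\tau>0$, consider the location model
$$
f(u)\propto\exp\left\{-\frac{e^{\varepsilon u}-1-\varepsilon u}{\varepsilon^2}\right\},\qquad \pi(\theta)\propto f(-\theta)^{1/\tau^2}. \tag{4}
$$
Both densities are smooth and log-concave. On the scale of $e^{\varepsilon Y}$, this is a gamma model with a conjugate prior on the rate.

**Theorem 5.** *As $\varepsilon\to0$, the error law and prior in (4) converge in total variation to $N(0,1)$ and $N(0,\tau^2)$. For every $\varepsilon\in(0,1]$, every $n\ge1$, every level and every sample,*
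$$
A^{aoi}(\mathbf y)\supseteq\Big[\max_i y_i+\frac{(n+2+1/\tau^2)\log2}{\varepsilon},\ \infty\Big),
$$
*whereas $A^{loo}(\mathbf y)$ is a bounded interval. For fixed $n$ and $\tau$, $R(A^{loo})$ is bounded uniformly in $\varepsilon$.*

A large candidate pulls the posterior toward itself, until it conforms better than all of the observed data. This happens even when the working model is true.

## 4 Consequences for Small Area Prediction

Bersson and Hoff (2022, Section 4) share information through a spatial Fay–Herriot model. Responses in area $j$ are $N(\theta_j,\sigma_j^2)$, the vector of means has a nonsingular normal prior, and the variances are inverse-gamma, independent of each other and of the means. They compute the interval of Theorem 1 with $\beta=0$, using values $(\mu_j,\tau_j^2)$ obtained from the other areas.

Fix the hyperparameters and condition on the data from the other areas. Then $\theta_j$ and $\sigma_j$ are independent, so the resulting prior is not of the form in Theorem 3.

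**Corollary 1.** *Under this conditional working model, the add-one-in region is suboptimal at some level for infinitely many area sample sizes. The same holds for the interval of Theorem 1 with $\beta=0$, for every fixed choice of $(\mu_j,\tau_j^2)$.*

Coverage is unaffected. The optimality of the interval belongs to the conjugate approximation, and no choice of its two parameters makes it optimal at all levels and sample sizes for the multilevel model itself.

## 5 Discussion

Within the classes studied here, the equivalence found by Bersson and Hoff has one non-normal extension, and that extension keeps their closed-form interval. For the other models in these classes, the general optimality guarantee of the leave-one-out score does not transfer to the add-one-in score. Theorem 5 shows that conjugacy, log-concavity and closeness to normality together do not even ensure finite length.

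Theorems 2 and 3 use all levels and all large sample sizes. We have proved that a single level and sample size suffice only for normal errors with known variance. We have not classified models with covariates, multivariate responses or additional shape parameters.

## Appendix A: Auxiliary Results

**Lemma 3.** *Let $G\ge0$ be continuous, with a well-separated maximum at a point $\vartheta_0$ in the support of $\Pi$. Let $g$ be continuous and $\Pi$-integrable, with $g(\vartheta_0)\ne0$. Then $\int g\,G^t\,d\Pi$ has the sign of $g(\vartheta_0)$ for all large $t$.*

*Proof.* Choose a neighborhood $U$ of $\vartheta_0$ on which $g/g(\vartheta_0)>1/2$, and let $M=\sup_{U^c}G$. On a smaller neighborhood, which has positive mass, $G\ge M'>M$. The contribution of $U$ is at least a constant times $(M')^t$ in absolute value, and that of $U^c$ is $O(M^t)$. ∎

For $\beta\ge0$, let $\mathcal Q_\beta$ be the span of $1$, $\psi_\beta$ and $\rho_\beta$. This space contains every translate of $\rho_\beta$. The addition formulas give
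$$
q(m+v)-q(m-v)=2q'(m)\,\psi_\beta(v),\qquad q\in\mathcal Q_\beta. \tag{5}
$$

**Lemma 4.** *Let $\Pi$ be a probability measure with support $\mathbb R$. Suppose that for each $m$ there is a $q_m\in\mathcal Q_\beta$ such that $e^{q_m}\Pi$ is symmetric about $m$. Then $\Pi$ has density proportional to $\exp\{-c\rho_\beta(\theta-\mu)\}$ for some $c>0$ and $\mu$.*

*Proof.* Choose $q\in\mathcal Q_\beta$ with $q'(0)=q_0'(0)$ and $q'(1)=q_1'(1)$. This is possible because $q'$ ranges over the span of $\psi_\beta'$ and $\psi_\beta$. By (5), the locally finite measure $\Lambda=e^q\Pi$ is symmetric about both $0$ and $1$, so it has period $2$.

The reflection of $\Lambda$ about any $m$ also has period $2$. By (5), its density with respect to $\Lambda$ is
$$
\exp\{2(q_m-q)'(m)\,\psi_\beta(\theta-m)\}.
$$
This density is continuous and $\Lambda$ has full support, so the density is periodic. Since $\psi_\beta$ is strictly increasing, the density equals one. Thus $\Lambda$ is invariant under all reflections, hence under all translations, and is a multiple of Lebesgue measure.

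It follows that $\Pi$ has density proportional to $e^{-q}$. If $\beta=0$, integrability makes $q$ a quadratic with positive leading coefficient. If $\beta>0$, it gives $q=Ae^{\beta\theta}+Be^{-\beta\theta}+C$ with $A,B>0$. Both cases have the stated form. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Let $x<y$ and $m=(x+y)/2$. By (5), for each $\sigma$,
$$
\frac{L_w(m+v,\sigma)\,\pi(m+v\mid\sigma)}{L_w(m-v,\sigma)\,\pi(m-v\mid\sigma)}
=\exp\{2\Psi_w(m)\psi_\beta(v)/\sigma^2\}.
$$
In particular, the posterior of $\theta$ given $w$ is symmetric about $\tilde\theta(w)$.

As a function of $\theta$, $DH^t$ is odd about $m$ and positive to the right of $m$. Pairing $m+v$ with $m-v$ shows that $F_t(w)$ has the sign of $\Psi_w(m)$ for every $t$. This is the sign of $\tilde\theta(w)-m$. Both scores therefore prefer whichever of $x,y$ is nearer to $\tilde\theta(w)$. Ties form a null set, so the regions are equal and optimal.

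The candidates that score at least as high as $y_i$ form the closed interval $S_i$ with endpoints $y_i$ and $2\tilde\theta(\mathbf y_{-i})-y_i$. Since
$$
\Psi_{\mathbf y}(m)=\Psi_{\mathbf y_{-i}}(m)+\psi_\beta(y_i-m),
$$
the root $\tilde\theta(\mathbf y)$ lies between $\tilde\theta(\mathbf y_{-i})$ and $y_i$. It therefore belongs to every $S_i$. The region consists of the points in at least $k$ of these $n$ intervals. Because they share a point, this set is $[v_{(k)},v_{(2n-k+1)}]$, as in Bersson and Hoff (2022, Theorem 2). ∎

### Proof of Lemma 1

Under (E), the ranks $\#\{i:c_i\le c_j\}$ and $\#\{i:d_i\le d_j\}$ agree for every entry $j$ of every sufficiently long list. Hence $F_0$ and $F_1$ have the same sign, including zero, and (3) gives stability.

Under (O), for almost every sufficiently long $z$, exactly $k$ entries are rejected at each level $k$. The $d_i$ are therefore distinct, and $d_i<d_j$ implies $c_i\le c_j$. So there is an $r_0$ such that, for each length $r\ge r_0$ of $w$,
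$$
F_1\ne0\quad\text{and}\quad F_0F_1\ge0\qquad\text{for almost every }(w,x,y). \tag{6}
$$
We show by induction on $t$ that $F_0F_t\ge0$ everywhere, simultaneously for all $r\ge r_0$. The case $t=0$ is clear. Suppose $F_0F_t<0$ at some point. By continuity this holds on an open set, and by (6) that set contains a point at which $F_0F_1>0$. There $F_1F_t<0$. By (3), this says that $F_0F_{t-1}<0$ at the list $(w,x,y)$, contrary to the induction hypothesis.

A further use of (3) gives $F_sF_t\ge0$ for all $s\le t$. ∎

### Proof of Lemma 2

Among long lists of a given length, the sets
$$
\{w:F_t(w)>0\text{ for some }t\},\qquad \{w:F_t(w)<0\text{ for some }t\}
$$
are open and disjoint. A path meeting both must contain a list in neither, and that list is balanced.

If $w$ is balanced, the image under $H$ of the finite signed measure $DL_w\Pi$ has all moments zero. When $H$ is bounded, this image is zero by the Weierstrass theorem. ∎

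### Proof of Theorem 2

By Theorem 1 and Lemma 1, it suffices to show that a stable model has the form (2).

Put $\rho=-\log f$. For $u\ne0$, let $\bar u$ be the other point with $f(\bar u)=f(u)$. Setting $\bar0=0$ makes this a continuous decreasing map.

Fix $x<y$. The function $D$ is negative on $(-\infty,x]$, strictly increasing on $[x,y]$, and positive on $[y,\infty)$. It has a single zero $\theta_0$. The function $H$ increases strictly on $(-\infty,x]$, decreases strictly on $[y,\infty)$, and vanishes at infinity. Thus $\{H<\min_{[x,y]}H\}$ consists of a left half-line $I_-$ and a right half-line $I_+$, both open. There is a decreasing homeomorphism $s:I_+\to I_-$ with $H\circ s=H$. For balanced $w$, Lemma 2 gives
$$
\int_B|D|L_w\,d\Pi=\int_{s(B)}|D|L_w\,d\Pi\qquad\text{for all Borel }B\subset I_+. \tag{7}
$$

**Step 1: the prior has full support.** Let $\theta_1<\theta_2$ be support points and let $m\in(\theta_1,\theta_2)$. Take $x=m-\delta$ and $y=m+\delta$. For small $\delta$ we have $\theta_1<x$ and $\theta_2\in I_+$, because $\min_{[x,y]}H\to f(0)^2$ while $H(\theta_2)\to f(m-\theta_2)^2$.

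By Lemma 3, for large $r$, $F_0$ is negative at $r$ copies of $\theta_1$ and positive at $r$ copies of $\theta_2$. A balanced list exists by Lemma 2, so (7) shows that $s(\theta_2)$ is a support point. Letting $\delta\to0$ shows that $m-\overline{(m-\theta_2)}$ is a support point.

As $m$ runs from $\theta_1$ to $\theta_2$, this point moves continuously from a value below $\theta_1$ to $\theta_2$. The support is therefore an interval with no smallest element. By reflection it has no largest element. Being closed, it is $\mathbb R$. Lemmas 2 and 3 now give balanced lists for every pair $x<y$.

**Step 2: a functional equation.** Fix $x<y$. For $\theta\in I_+$ put
$$
Q_\theta(u)=\rho(u-s(\theta))-\rho(u-\theta).
$$
This function is strictly increasing on $[x,y]$, and $H\circ s=H$, so $Q_\theta(y)=-Q_\theta(x)>0$.

Let $w,w'$ be balanced lists, possibly of different lengths, and let $g=L_{w'}/L_w$. Applying (7) to both gives $g=g\circ s$ at $\Pi$-almost every point of $I_+$. By continuity and full support, this holds everywhere on $I_+$. Hence $\sum_iQ_\theta(w_i)$ has the same value for all balanced lists.

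Take $\theta,\theta'\in I_+$ and let $V=(Q_\theta,Q_{\theta'})$. Let $u<\theta_0<v$. Move from $r$ copies of $u$ to $r$ copies of $v$, one coordinate at a time. For large $r$, this path contains a balanced list. That list consists of $j_r$ copies of $v$, $r-1-j_r$ copies of $u$, and one point of $[u,v]$. Its sum of $V$ does not depend on $r$. Dividing by $r$ and passing to a subsequence gives
$$
\lambda V(v)+(1-\lambda)V(u)=0\qquad\text{for some }\lambda\in[0,1].
$$
So $V(u)$ and $V(v)$ are linearly dependent. Taking first $v=y$ and then $u=x$, and using continuity at $\theta_0$, shows that every value of $V$ is a multiple of $V(y)=-V(x)$. All the $Q_\theta$ are therefore multiples of one continuous function $T\not\equiv0$:
$$
\rho(u-s(\theta))-\rho(u-\theta)=a(\theta)T(u),\qquad u\in\mathbb R,\ \theta\in I_+. \tag{8}
$$

**Step 3: solving the equation.** Let $\psi=\rho'$ in the sense of distributions. We show that its translates lie in a finite-dimensional space, a device familiar from the classification of exponential location families (Ferguson, 1962).

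The monotone function $s$ has a finite derivative $s'\le0$ almost everywhere. Pairing (8) with a test function shows that $a$ is differentiable at the same points. Differentiating (8) in $\theta$ and in $u$ gives
$$
\psi(\cdot-\theta)-s'\psi(\cdot-s)=a'T,\qquad \psi(\cdot-s)-\psi(\cdot-\theta)=aT'.
$$
Hence $(1-s')\psi(\cdot-\theta)=a'T+s'aT'$, where $1-s'\ge1$.

Thus $\psi(\cdot-\theta)$ lies in the span of $T$ and $T'$ for almost every $\theta\in I_+$. The span is closed, so it contains these translates for all $\theta\in I_+$, together with their derivatives in $\theta$. Consequently $\psi,\psi',\psi''$ are linearly dependent. Distributional solutions of a linear ordinary differential equation with constant coefficients are classical solutions, so $\psi$ is smooth.

Unimodality gives $\psi(0)=0$, $\psi\not\equiv0$ and $u\psi(u)\ge0$. The equation must therefore have order two and real characteristic roots $\beta\ge\gamma$, so
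$$
\psi(u)=\kappa\,\frac{e^{\beta u}-e^{\gamma u}}{\beta-\gamma},\qquad\kappa>0.
$$
This is read as $\kappa ue^{\beta u}$ if $\beta=\gamma$. If $\gamma>0$ or $\beta<0$, then $\rho$ is bounded on a half-line, and $f$ is not integrable. Hence $\beta\ge0\ge\gamma$, which gives $\psi'>0$.

**Step 4: symmetry.** For every pair $x<y$, $\log H$ is now strictly concave, with a well-separated maximum at some $\theta^*$. Since a balanced list exists, Lemma 3 with $G=H$ forces $D(\theta^*)=0$.

Take $x=u<0$ and $y=\bar u$. The zero of $D$ is then $0$, so $\theta^*=0$ and $\psi(u)+\psi(\bar u)=0$. Differentiating $\rho(\bar u)=\rho(u)$ gives $d\bar u/du=-1$, so $\bar u=-u$. Thus $f$ is even and $\psi''(0)=\kappa(\beta+\gamma)=0$. It follows that $\rho=\kappa\rho_\beta$ up to a constant.

**Step 5: the prior.** For any $m$, take $x=m-1$, $y=m+1$ and a balanced list $w$. Now $H$ is a strictly decreasing function of $|\theta-m|$, and $D$ is odd about $m$ and vanishes only there. Lemma 2 shows that $L_w\Pi$ is symmetric about $m$. Since $\log L_w\in\mathcal Q_\beta$, Lemma 4 gives Model (2) with $\sigma^2=1/\kappa$ and $\tau^2=\kappa/c$. ∎

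### Proof of Theorem 3

By Theorem 1 and Lemma 1, it again suffices to assume stability and identify the model. Write $\psi=-(\log f)'$, so that $\psi(0)=0$ and $\psi'(0)>0$. With $\zeta=(u-\theta)/\sigma$, the score is
$$
\nabla\log f_\vartheta(u)=\sigma^{-1}\big(\psi(\zeta),\ \zeta\psi(\zeta)-1\big)^{\mathsf T}. \tag{9}
$$
This vector is never zero, and its components are linearly independent functions of $u$.

Let $(a^*,b^*)$ be the maximizer in Condition 2, and put $e(\vartheta)=(\theta+\sigma a^*,\theta+\sigma b^*)$. By a change of variables, the likelihood of the pair $e(\vartheta)$ has a well-separated, nondegenerate maximum at $\vartheta$. Fix $x<y$, and let $\vartheta^*$ satisfy $e(\vartheta^*)=(x,y)$.

**Step 1: a Laplace expansion.** Suppose $D(\vartheta)=0$. Let $J_\vartheta$ be minus the Hessian of $\log L_{e(\vartheta)}$ at $\vartheta$, and let $\Pi_t$ be the probability measure proportional to $L_{e(\vartheta)}^t\Pi$. Put
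$$
T_\vartheta(u)=\nabla D(\vartheta)^{\mathsf T}J_\vartheta^{-1}\nabla\log f_\vartheta(u),\qquad
\gamma_t(\vartheta)=t\int D\,d\Pi_t .
$$
For every fixed list $w$,
$$
\frac{t}{L_w(\vartheta)}\int DL_w\,d\Pi_t=\gamma_t(\vartheta)+\sum_iT_\vartheta(w_i)+o(1). \tag{10}
$$
To see this, note that the integrable function $D\{L_w/L_w(\vartheta)-1\}$, evaluated at $\vartheta+h$, equals
$$
\{\nabla D(\vartheta)^{\mathsf T}h\}\{\nabla\log L_w(\vartheta)^{\mathsf T}h\}+o(|h|^2).
$$
Under $\Pi_t$, the density of $\sqrt t\,h$ converges to that of $N(0,J_\vartheta^{-1})$. It has a Gaussian upper bound for $h$ in a fixed small neighborhood of zero, and the complement of that neighborhood contributes an exponentially small amount. Dominated convergence gives (10).

**Step 2: an additive rule for the sign.** By Lemma 3, many copies of $e(\vartheta)$ give $F_0$ the sign of $D(\vartheta)$ whenever $D(\vartheta)\ne0$. So $F_0$ takes both signs on long lists. If $D(\vartheta^*)\ne0$, Lemma 3 would give every sequence $F_t(w)$ the same eventual nonzero sign, contradicting stability. Hence $D(\vartheta^*)=0$.

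Put $T=T_{\vartheta^*}$. At $\vartheta^*$ the scores (9) of $x$ and $y$ sum to zero, so
$$
\nabla D(\vartheta^*)=2f_{\vartheta^*}(y)\nabla\log f_{\vartheta^*}(y).
$$
It follows that $T(y)=-T(x)>0$.

Let $\gamma\in[-\infty,\infty]$ be a subsequential limit of $\gamma_t(\vartheta^*)$. For long $w$, stability and (10) show that
$$
\gamma+\sum_iT(w_i)>0\ \Rightarrow\ F_0(w)\ge0,\qquad
\gamma+\sum_iT(w_i)<0\ \Rightarrow\ F_0(w)\le0. \tag{11}
$$
Since $F_0$ takes both signs, $\gamma$ is finite.

Let $\mathcal W$ consist of the long lists that satisfy $\gamma+\sum_iT(w_i)=0$ and have an entry at which $T'\ne0$. Perturbing that entry in both directions in (11) shows that $F_0=0$ on $\mathcal W$.

**Step 3: every $T_\vartheta$ is a multiple of $T$.** Let $D(\vartheta)=0$. By unimodality, $D$ changes sign at $\vartheta$ as $\theta$ varies. If $D(\vartheta')>0$, then (11), applied to many copies of $e(\vartheta')$, shows that the sum of $T$ over $e(\vartheta')$ is nonnegative. If $D(\vartheta')<0$, the sum is nonpositive. By continuity, the sum over $e(\vartheta)$ is zero.

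Appending copies of $e(\vartheta)$ therefore preserves $\mathcal W$, and the left side of (10) vanishes for $w\in\mathcal W$. Hence $\sum_iT_\vartheta(w_i)$ is constant on $\mathcal W$.

Fix $u$, and a point $u_0$ with $T'(u_0)\ne0$. Form a list from $u_0$, $r$ copies of $u$, and $\lfloor r|T(u)|/T(y)\rfloor$ further points. Take these points equal to $x$ if $T(u)\ge0$ and to $y$ otherwise. The sum of $T$ over this list is bounded in $r$. Since $T([x,y])\supseteq[-T(y),T(y)]$, for large $r$ a bounded number of points of $[x,y]$ complete it to a member of $\mathcal W$.

Appending $(x,y)$ preserves $\mathcal W$, so $T_\vartheta(x)=-T_\vartheta(y)$. Dividing the sum of $T_\vartheta$ over the completed list by $r$ and letting $r\to\infty$ now gives
$$
T_\vartheta(u)=T(u)\,T_\vartheta(y)/T(y). \tag{12}
$$

**Step 4: the errors are normal.** For each $\sigma$ there is a $\theta_\sigma\in(x,y)$ with $D(\theta_\sigma,\sigma)=0$. At this point,
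$$
\partial_\theta D=\frac{f_\vartheta(y)}{\sigma}\left\{\psi\Big(\frac{y-\theta_\sigma}\sigma\Big)-\psi\Big(\frac{x-\theta_\sigma}\sigma\Big)\right\},
$$
which is positive for large $\sigma$. Then $T_\vartheta\not\equiv0$, so (9) and (12) give constants $A_\sigma,B_\sigma$ with
$$
T(u)=A_\sigma\,\sigma\psi(\zeta)+B_\sigma\{1-\zeta\psi(\zeta)\},\qquad \zeta=(u-\theta_\sigma)/\sigma .
$$
Let $\sigma\to\infty$ along a sequence on which $\theta_\sigma\to\theta_\infty$. The functions $\sigma\psi(\zeta)$ and $1-\zeta\psi(\zeta)$ converge pointwise to $\psi'(0)(u-\theta_\infty)$ and $1$. Evaluation at $x$ and $y$ shows that $A_\sigma$ and $B_\sigma$ converge. So $T$ is affine, and it is a positive multiple of $u-(x+y)/2$.

Since $T$ is a linear combination of the components of (9) at $\vartheta^*$, and $\psi(0)=0$, we obtain $(A+B\zeta)\psi(\zeta)=C\zeta$ for all $\zeta$, with $C\ne0$. If $B\ne0$, evaluation at $\zeta=-A/B$ gives $A=0$. Then $\psi=C/B$ away from zero, which contradicts continuity. Thus $B=0$ and $f$ is normal. After rescaling $\sigma$, we may take $f$ to be standard normal.

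**Step 5: the prior.** Take $x=m-1$ and $y=m+1$. By Steps 2 and 4, there is a number $b=b(m)$ such that $F_0(w)=0$ for every long list with $\sum_i(w_i-m)=b$. For length $r$, the sum $Q=\sum_i(w_i-m)^2$ can take any value in $[b^2/r,\infty)$.

Let $\kappa=1/\sigma^2$, and let $\pi(\theta,\kappa)$ be the prior density of $(\theta,\kappa)$. The equation $F_0(w)=0$ reads
$$
\int_0^\infty\kappa^{(r+1)/2}e^{-\kappa(Q+1)/2}
\left[\int e^{\kappa bv-(r+1)\kappa v^2/2}\sinh(\kappa v)\,\pi(m+v,\kappa)\,dv\right]d\kappa=0 .
$$
By uniqueness of Laplace transforms, for almost every $\kappa$ the bracket vanishes for all $r\ge r_0$. The Weierstrass theorem, applied in the variable $e^{-\kappa v^2/2}$, then shows that $e^{\kappa bv}\pi(m+v,\kappa)$ is even in $v$. By continuity this holds for every $\kappa$.

Since $m$ was arbitrary, Lemma 4 with $\beta=0$ gives $\theta\mid\kappa\sim N(\mu_\kappa,V_\kappa)$. The evenness condition becomes
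$$
b(m)=\frac{m-\mu_\kappa}{\kappa V_\kappa}\qquad\text{for all }m,\kappa .
$$
The left side does not involve $\kappa$, so $\mu_\kappa$ and $\kappa V_\kappa$ are constant. ∎

### Proof of Theorem 4

Rescale so that $\sigma=1$. Put $K_r(s)=\log\int e^{\theta s-r\theta^2/2}\,d\Pi$. For $r\ge1$ this function is real analytic with $K_r''>0$, and $K_r'$ maps $\mathbb R$ onto the interior $I$ of the convex hull of the support of $\Pi$. For a list of length $r$,
$$
p(w)=(2\pi)^{-r/2}\exp\Big\{-\tfrac12\sum_iw_i^2+K_r\Big(\sum_iw_i\Big)\Big\}.
$$

**Step 1: a tie at the given level.** Let $S=\sum_i z_i$. Up to a term common to all entries, $\log c_i=g(z_i)$, where
$$
g(u)=-u^2/2-K_n(S-u).
$$
The function $g$ is strictly concave, so at most two distinct entries share a score.

At $z=(u,\ldots,u)$, its slope at $u$ is $K_n'(nu)-u$. This is $1/n$ times the logarithmic derivative of $\int e^{-n(u-\theta)^2/2}\,d\Pi$, a positive function vanishing at infinity. The slope therefore takes both signs as $u$ varies.

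Hence the connected set $\{z_1<\cdots<z_{n+1}\}$ contains a point where the scores increase with $i$, and a point where they decrease. If the $k$th and $(k+1)$th smallest scores never tied, the index set of the $k$ smallest would be constant, which is impossible. So there is a list $(w,x,y)$, with $x<y$, in which $x$ and $y$ tie at these two ranks and no other entry shares their score.

Near this list, an optimal region must almost everywhere reject the one of $x,y$ with the smaller leave-one-out score and accept the other. Thus $F_0F_1\ge0$ throughout a neighborhood, by continuity.

**Step 2: an analytic identity.** For $(m,\delta)\in I\times\mathbb R$, let $t_r(m,\delta)$ be the solution $t$ of
$$
\frac12\int_{-1}^1K_r'(t+\delta v)\,dv=m. \tag{13}
$$
It is unique, and it is real analytic by the implicit function theorem. Write $x=m-\delta$ and $y=m+\delta$. Then
$$
\log\frac{p(w,y)}{p(w,x)}=K_n\Big(\sum_iw_i+m+\delta\Big)-K_n\Big(\sum_iw_i+m-\delta\Big)-2m\delta .
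$$
So $m\in I$ at the tie, and nearby $F_0$ has the sign of $\sum_iw_i+m-t_n(m,\delta)$. In the same way, $F_1$ has the sign of $\sum_iw_i+3m-t_{n+2}(m,\delta)$.

Since $n\ge2$, the list $w$ is nonempty and its sum can be varied freely. Step 1 therefore gives
$$
t_{n+2}(m,\delta)=t_n(m,\delta)+2m \tag{14}
$$
on an open set. By analytic continuation, (14) holds on $I\times\mathbb R$.

**Step 3: expansion at $\delta=0$.** Put $V_r(m)=K_r''(t_r(m,0))$. From (13),
$$
\partial_mt_r(m,0)=1/V_r(m),\qquad t_r(m,\delta)=t_r(m,0)-V_r'(m)\,\delta^2/6+O(\delta^4).
$$
Hence (14) gives $1/V_{n+2}=1/V_n+2$ and $V_{n+2}'=V_n'$. The first identity implies $V_{n+2}'=V_n'/(1+2V_n)^2$. Since $V_n>0$, we conclude that $V_n'=0$.

Thus $K_n$ is quadratic, and $e^{-n\theta^2/2}\Pi$ is a multiple of a normal law. The probability measure $\Pi$ then has a quadratic log density, so it is normal. ∎

### Proof of Theorem 5

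We have
$$
\frac{e^{\varepsilon u}-1-\varepsilon u}{\varepsilon^2}=u^2\int_0^1(1-v)e^{\varepsilon uv}\,dv\ \ge\ e^{-|u|}-1+|u|,
$$
and the left side tends to $u^2/2$ as $\varepsilon\to0$. Dominated convergence gives the two total variation limits. It also shows that $E|Y_1|$ is bounded uniformly in $\varepsilon\in(0,1]$.

Put $a=\varepsilon^{-2}$, $\nu=1/\tau^2$, $x_i=e^{\varepsilon z_i}$ and $\lambda=e^{-\varepsilon\theta}$. Then $f(z_i-\theta)\propto(\lambda x_i)^ae^{-a\lambda x_i}$, and the prior is proportional to $\lambda^{a\nu-1}e^{-a\nu\lambda}\,d\lambda$. A gamma integral gives
$$
p(z_1,\ldots,z_r)=C_r\prod_{i=1}^r x_i^a\Big(\nu+\sum_{i=1}^r x_i\Big)^{-a(\nu+r)}.
$$

The add-one-in scores are therefore ordered as
$$
\frac{x_i}{(B+x_i)^{\nu+n+2}},\qquad B=\nu+\sum_{l=1}^{n+1}x_l .
$$
Since $B<B+x_i<2B$, the candidate has the highest score whenever $x_{n+1}\ge2^{\nu+n+2}\max_{i\le n}x_i$. This gives the stated half-line at every level.

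For the leave-one-out region, put $B_i=\nu+\sum_{l\le n,\,l\ne i}x_l$. The set $S_i$ of candidates scoring at least as high as $y_i$ is given by
$$
\frac{x_{n+1}}{(B_i+x_{n+1})^{\nu+n}}\ge\frac{x_i}{(B_i+x_i)^{\nu+n}} .
$$
As a function of $y_{n+1}$, the left side is strictly log-concave and vanishes at both ends. So $S_i$ is a bounded interval and ties form a null set.

On the $x$ scale, $S_i$ contains $x_i$ and the mode $B_i/(\nu+n-1)$. It therefore contains their weighted average $(B_i+x_i)/(\nu+n)$, which does not depend on $i$. Hence $A^{loo}$ is a bounded interval, and it is optimal.

Finally, the interval $[-\max_i|y_i|,\max_i|y_i|]$ is valid at every level $k\ge1$. Optimality gives $R(A^{loo})\le2nE|Y_1|$, which is bounded uniformly in $\varepsilon$. ∎
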